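# How far is polynomial chaos from Poincaré chaos? Conditioning of the derivative basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-based chaos expansions rely on a basis whose derivatives are again orthogonal for the input distribution. The Poincaré basis has this property, whereas orthonormal polynomials have it only for Gaussian input. In this paper, we ask when the normalized derivatives of the orthonormal polynomials are at least well conditioned, that is, form a Riesz basis. We show that this never happens for bounded input. For log-concave input, we determine the best condition number at every degree, up to absolute constants, in terms of Markov constants and Poincaré eigenvalues. We also characterize the Riesz property in this class by a doubling condition and a truncated Dini condition on the log-density. The same two conditions are necessary and sufficient for an $L^2$ Markov–Bernstein inequality of Freud type. In addition, for densities $e^{-V}$ with $V''$ between two positive constants, an exact formula for the derivative-based sensitivity measure bounds the condition number by the ratio of these constants.

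## 1 Introduction

Global sensitivity analysis ranks the uncertain inputs of a computer model by their influence on its output. When model runs are expensive, one usually expands the model in an orthonormal basis and reads the sensitivity indices from the coefficients. The standard choice is the polynomial chaos expansion (PCE).

If an adjoint code is available, the coefficients can also be fitted to partial derivatives. Peng et al. [1] analyze this approach for Hermite polynomials, whose derivatives are orthogonal. Sudret and Mai [2] use the same property to write the derivative-based global sensitivity measure (DGSM) as a weighted sum of squared coefficients. For other classical families, Guo et al. [3] and Adcock and Sui [4] recover orthogonality by reweighting the derivative data.

The Poincaré chaos expansion changes the basis instead. Lüthen et al. [5] prove that, for regular positive densities on a bounded interval, the Poincaré basis is the only orthonormal basis containing the constant function whose derivatives form an orthogonal basis. Roustant et al. [6] extend this to weighted derivatives. The unweighted Poincaré basis is polynomial only in the Gaussian case.

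These results concern exact orthogonality, while regression needs only a well-conditioned Gram matrix. This raises a question that we have not found in the literature. *For which input distributions do the derivatives of the polynomial chaos remain well conditioned at all degrees, and how fast does the conditioning deteriorate otherwise?*

The closest work comes from weighted approximation. Jackson and Markov–Bernstein inequalities for weights $e^{-V}$ go back to Freud [7]. Levin and Lubinsky [8] treat large classes of convex $V$ under sufficient regularity conditions, including conditions of Dini type; see also the survey [9]. Breden and Chu [10] study the differentiation matrix for even polynomial $V$ and obtain optimal compactness rates. Bizeul and Klartag [11] bound weighted sums of squared coefficients for the Laplace distribution. We know of no earlier necessary and sufficient condition on a convex $V$, either for the Riesz property or for the Markov–Bernstein inequality that turns out to govern it.

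Our contribution has two parts. The first measures the loss of conditioning. It is unbounded for every compactly supported distribution (Theorem 1). For log-concave distributions, its order is the largest ratio of a squared Markov constant to the corresponding Poincaré eigenvalue (Theorem 2). The second part identifies the well-conditioned cases. Theorem 3, our main result, characterizes them among all log-concave distributions, with no smoothness or symmetry assumption. Theorem 4 gives explicit constants when $V''$ lies between two positive constants.

Section 2 collects definitions and auxiliary estimates. Section 3 states and proves the four theorems. Section 4 treats examples and several inputs, and Section 5 concludes.

## 2 Mathematical background

### 2.1 Polynomial chaos and Poincaré chaos

Let $\mu$ be a probability measure on $\mathbb R$ with infinite support and finite moments. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_2$ for the norm of $L^2(dx)$. Let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $E_n(f)$ be the distance in $L^2(\mu)$ from $f$ to $\mathcal P_n$. The orthonormal polynomials satisfy
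$$xp_k=a_{k+1}p_{k+1}+b_kp_k+a_kp_{k-1},\qquad a_k>0.$$
We set $\hat f_k=\langle f,p_k\rangle$.

Suppose that $\mu$ has a positive continuous density on an open interval of full measure. Then $H^1(\mu)$ denotes the locally absolutely continuous functions on this interval with $f,f'\in L^2(\mu)$, and
$$\lambda_n=\inf_{\substack{F\subset H^1(\mu)\\ \dim F=n+1}}\ \sup_{f\in F\setminus\{0\}}\frac{\|f'\|^2}{\|f\|^2}.$$
When the Poincaré basis $(\varphi_k)$ exists, the $\lambda_k$ are its eigenvalues, and the DGSM formula of [5] reads
$$\|f'\|^2=\sum_{k\ge1}\lambda_k\langle f,\varphi_k\rangle^2. \tag{1}$$

### 2.2 Condition number of the derivative basis

Let $\kappa_n=\kappa_n(\mu)$ be the infimum of all $\kappa$ for which there are $d_1,\dots,d_n>0$ with
$$\sum_{k=1}^nd_k^2\hat f_k^2\le\|f'\|^2\le\kappa\sum_{k=1}^nd_k^2\hat f_k^2,\qquad f\in\mathcal P_n. \tag{2}$$
This is the condition number of the Gram matrix of $p_1',\dots,p_n'$ after the best rescaling of these functions. It is nondecreasing in $n$. Inequality (2) implies $d_k^2\le\|p_k'\|^2\le\kappa d_k^2$. Hence, if polynomials are dense, $(p_k'/\|p_k'\|)_{k\ge1}$ is a Riesz basis of $L^2(\mu)$ exactly when $\sup_n\kappa_n<\infty$.

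The *Markov constant* $M_n$ is the maximum of $\|P'\|/\|P\|$ over nonzero $P\in\mathcal P_n$. It is the same for real and complex polynomials. Taylor's formula gives
$$\|P(\cdot+z)\|\le e^{M_n|z|}\|P\|,\qquad P\in\mathcal P_n,\ z\in\mathbb C. \tag{3}$$
We shall apply (3) to the Chebyshev polynomial $T$ of degree $m$ of an interval of length $\ell$. On the interval, $|T|\le1$. At distance $\sigma\ell$ from it, $|T|=\cosh(2m\operatorname{arsinh}\sqrt\sigma)$. This increases with $\sigma$, and
$$|T|\le e^{2m\sqrt\sigma}\quad(\sigma\ge0),\qquad |T|\ge\tfrac12e^{m\sqrt\sigma}\quad(0\le\sigma\le1). \tag{4}$$

**Lemma 1.** *For $1\le m\le n$, we have $M_m^2\le\kappa_n\max_{k\le m}k^2/a_k^2$.*

*Proof.* A primitive $f$ of $p_{k-1}$ has $\|f'\|=1$ and $\hat f_k=a_k/k$. The left inequality in (2) thus gives $d_k\le k/a_k$. Insert this in the right inequality. ∎

The next lemma is a form of Putnam's commutator inequality [12].

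**Lemma 2.** *Let $\rho$ be the density of the absolutely continuous part of $\mu$. If $\phi\in L^2(dx)$ is real and $|\phi|\le1$, then*
$$\sum_{k<n}\Big(\int p_k\sqrt\rho\,\phi\,dx\Big)^2\le2\pi a_n.$$

*Proof.* The functions $u_k=p_k\sqrt\rho\,\phi$ are integrable, and $\|u_k\|_2\le1$. By the Christoffel–Darboux formula, the left side equals
$$a_n\iint\frac{u_n(x)u_{n-1}(y)-u_{n-1}(x)u_n(y)}{x-y}\,dx\,dy=2\pi a_n\int u_n\,Hu_{n-1}\,dx,$$
where $H$ is the Hilbert transform. It is an isometry of $L^2(dx)$. ∎

### 2.3 Log-concave distributions

Every log-concave distribution with a density satisfies the following after a translation.

**Assumption 1.** *The density of $\mu$ is $\rho=\rho(0)e^{-V}$, where $V:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, and $V(0)=0$.*

Polynomials are then dense in $L^2(\mu)$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes comparison up to such constants.

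Let $I_t=\{V\le t\}=[x_t^-,x_t^+]$, let $\ell_t$ be its length, and put $\omega_n=n/\ell_n$. The function $t\mapsto\ell_t$ is concave and nondecreasing. So $\omega_n$ is nondecreasing, and $\ell_{Kn}\le K\ell_n$ and $\omega_{Kn}\le K\omega_n$ for $K\ge1$. By convexity,
$$V(x)\ge\omega_n|x|\quad\text{and}\quad|V'(x)|\ge\omega_n\qquad\text{for }|x|>\ell_n, \tag{5}$$
the second inequality wherever $V'$ exists. In particular, $\omega_n|x|\le n+V(x)$ for all $x$. We also have
$$\rho(0)\ell_1\ge1,\qquad\int e^{V/2}d\mu\le2. \tag{6}$$
The first bound is Jensen's inequality for $1/\rho(0)=\int_0^\infty e^{-t}\ell_t\,dt$. The second follows from $V(x/2)\le V(x)/2$.

**Lemma 3.** *Let $n\ge1$, $\ell=\ell_n$, and let $P\in\mathcal P_n$ be complex. Then*
$$\rho(0)|P(x)|^2\le\ell^{-1}(20|x|/\ell)^{2n}\|P\|^2\quad(|x|\ge\ell),\qquad\|P\|^2\le2\int_{|x|\le20\ell}|P|^2d\mu.$$

*Proof.* The affine map from $I_n$ onto $[-1,1]$ sends $x$ to a point $\xi$ with $1\le|\xi|\le3|x|/\ell$. The Legendre polynomial of degree $k$ has modulus at most $(2|\xi|)^k$ there. Expanding $P$ on $I_n$ gives
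$$|P(x)|^2\le\frac{(n+1)^2}{\ell}\Big(\frac{6|x|}{\ell}\Big)^{2n}\int_{I_n}|P|^2dx.$$
The first claim follows from $\rho\ge\rho(0)e^{-n}$ on $I_n$ and $(n+1)^2\le4^n$. By (5), the region $|x|>20\ell$ then contributes at most $2\int_{20}^\infty(400s^2e^{-s})^nds\,\|P\|^2\le\|P\|^2/2$. ∎

We next imitate $e^{V/2}$ by sums built from tangent lines, in the manner of Clunie and Kövari [13].

**Lemma 4.** *Let $w$ be convex on an interval $J_0$. Suppose that $w$ is finite and continuous on a compact interval $J\subset J_0$, with a supporting affine function $L_t$ at each $t\in J$. Then some finite sum $S=\sum_te^{L_t}$ satisfies $S\ge e^{w-1}$ on $J$ and $S\le7e^w$ on $J_0$.*

*Proof.* The relatively open intervals $\{x\in J:w(x)-L_t(x)<1\}$ cover $J$. A minimal subcover gives the lower bound, and it splits into two families of pairwise disjoint intervals.

Let $t_1<t_2<\cdots$ be the points of one family. The affine function $L_{t_{j+1}}-L_{t_j}$ is at most $-1$ at $t_j$ and at least $1$ at $t_{j+1}$. It is therefore at most $-1$ to the left of $t_j$ and at least $1$ to the right of $t_{j+1}$. So at any $x$, the terms with $t_j\le x$ and those with $t_j>x$ are each dominated by a geometric series with first term $e^{w(x)}$ and ratio $1/e$. Finally, $4/(1-1/e)<7$. ∎

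**Lemma 5.** *Let $0<r\le b$ and $N>0$. Assume that the right derivative satisfies $(r+b)V'_+(r)\le2N$, and that $V(x)\ge N|x|/b$ for $x\le-2b$. Then there is a real polynomial $R$ of degree at most $N$ with $|R|\le14e^{V/2}$ on $\mathbb R$ and $R\ge e^{V/2}/(2e)$ on $[0,r]$.*

*Proof.* Apply Lemma 4 to the convex function $w(\tau)=V(e^\tau-b)/2$ on $[\log b,\infty)$, with $J=[\log b,\log(b+r)]$. In the variable $x=e^\tau-b$, the terms of $S$ are
$$e^{V(t)/2}\Big(\frac{x+b}{t+b}\Big)^{k_t},\qquad t\in[0,r],\quad k_t=\tfrac12(t+b)V'_+(t)\in[0,N].$$
Define $R$ by replacing each $k_t$ with its integer part. This multiplies each term by at most $2$ on $[0,\infty)$, and by at least $1/2$ on $[0,r]$. Both bounds follow for $x\ge0$.

The coefficients of $R$ in powers of $x+b$ are nonnegative. So for $x<0$,
$$|R(x)|\le R(0)\max(1,|x+b|/b)^N.$$
We conclude with $R(0)\le14$ and $\log(y-1)\le y/2$ for $y=|x|/b\ge2$. ∎

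The last auxiliary result is a Jackson-type estimate. Such estimates are classical for Freud weights [7, 9], and $\lambda_1\asymp a_1^{-2}$ is due to Bobkov [14]. We include a proof because we need general convex $V$ and absolute constants.

**Proposition 1.** *Under Assumption 1, we have $a_n\asymp\ell_n$ and $\lambda_n\asymp\omega_n^2$ for $n\ge1$, and*
$$\sum_{k\ge1}\omega_k^2\hat f_k^2\le C\|f'\|^2,\qquad f\in H^1(\mu). \tag{7}$$

*Proof.* **Step 1: the dual problem.** Let $g$ be bounded and centered, with compact support in the interior of the support of $\mu$. Put
$$v(x)=\mathcal Sg(x)=\rho(x)^{-1}\int_x^\infty g\rho,\qquad u=v\sqrt\rho.$$
Then $v$ is Lipschitz with compact support in that interior, $g=V'v-v'$, and $\langle f,g\rangle=\langle f',v\rangle$ for $f\in H^1(\mu)$. Integration by parts gives
$$\|g\|^2=\|v'\|^2+\int u^2\,dV'=\int\big(u'^2+\tfrac14V'^2u^2\big)dx+\tfrac12\int u^2\,dV'.$$
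Since $dV'\ge0$,
$$\|v'\|\le\|g\|,\qquad\int\big(u'^2+\tfrac14V'^2u^2\big)dx\le\|g\|^2. \tag{8}$$
By (5) and $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$, we get $\|v\|^2\le4\ell_1^2\|g\|^2+2\ell_1\|v\|\|g\|$. Hence $\|v\|\le C\|g\|/\omega_1$. So $\mathcal S$ extends by continuity to all centered $g\in L^2(\mu)$, and both (8) and the duality relation persist.

**Step 2: the Jackson inequality.** Let $n\ge1$ and $g\perp\mathcal P_n$, so that $v\perp\mathcal P_{n-1}$. Set $\theta=\omega_n/100$ and $G=\{|V'|\le2\theta\}$. By (5), $G\subset[-\ell_n,\ell_n]$.

Let $W$ be the supremum of the affine minorants of $V/2$ with slope in $[-\theta,\theta]$. Then $0\le W\le V/2$, with $W=V/2$ on $G$. Lemma 4, applied to $W$ with $J=[-\ell_n,\ell_n]$, gives an entire function $S$ such that
$$|S(z)|\le7e^{\theta|z|},\qquad0\le Se^{-V/2}\le7\text{ on }\mathbb R,\qquad Se^{-V/2}\ge1/e\text{ on }G.$$
Let $u_\theta$ be the part of $u$ with Fourier transform in $[-\theta,\theta]$. By (8),
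$$\|u-u_\theta\|_2\le\|g\|/\theta,\qquad\int_{G^c}u^2dx\le\|g\|^2/\theta^2.$$

The entire function $F=Su_\theta$ satisfies $|F(z)|\le7\sqrt\theta\,\|v\|e^{2\theta|z|}$. Its $k$-th Taylor coefficient therefore has modulus at most $7\sqrt\theta\,\|v\|(2e\theta/k)^k$. For $k\ge n$, (5) gives
$$\int x^{2k}e^{-V}dx\le3\omega_n^{-1}(2k/\omega_n)^{2k}.$$
So the Taylor polynomial $P\in\mathcal P_{n-1}$ of $F$ satisfies
$$\|(F-P)e^{-V/2}\|_2\le7\sqrt{0.03}\,\|v\|\sum_{k\ge n}(0.04e)^k\le\|v\|/6.$$
As $\int uPe^{-V/2}dx=0$, we obtain
$$\frac{\|v\|^2}6\ge\int uu_\theta Se^{-V/2}dx\ge\frac1e\Big(\|v\|^2-\frac{\|g\|^2}{\theta^2}\Big)-\frac{7\|v\|\|g\|}\theta.$$
Hence $\|v\|\le C\|g\|/\omega_n$. Using Step 1, $\omega_{n+1}\le2\omega_n$ and duality, we find for all $n\ge1$
$$\|\mathcal Sg\|\le C\|g\|/\omega_n\quad(g\perp\mathcal P_{n-1}),\qquad E_{n-1}(f)\le C\|f'\|/\omega_n. \tag{9}$$

**Step 3: summation.** Put $\Omega_j=2^j\omega_1$. For a polynomial $g$, let $g^{(j)}$ be the part of its expansion with $k\ge1$ and $\Omega_j\le\omega_k<\Omega_{j+1}$. Let $g$ be centered and set $v_j=\mathcal Sg^{(j)}$. By (9), $\|v_j\|\le C\|g^{(j)}\|/\Omega_j$.

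Let $i<j$, and let $n\ge2$ be the first index of block $j$. Then $v_j\perp\mathcal P_{n-2}$. So (8) and (9) give
$$|\langle v_i,v_j\rangle|\le E_{n-2}(v_i)\|v_j\|\le C\,2^{i-j}\,\frac{\|g^{(i)}\|}{\Omega_i}\,\frac{\|g^{(j)}\|}{\Omega_j}.$$
Summing, $\|\mathcal Sg\|^2\le C\sum_k\hat g_k^2/\omega_k^2$. Now take $g=\sum_{1\le k\le m}\omega_k^2\hat f_kp_k$ in $\langle f,g\rangle=\langle f',\mathcal Sg\rangle$ and let $m\to\infty$. This proves (7).

**Step 4: the sequences.** Applying (9) to a primitive of $p_{n-1}$ gives $a_n\le C\ell_n$. Every space of dimension $n+1$ contains a nonzero $f\perp\mathcal P_{n-1}$, so (9) also gives $\lambda_n\ge c\,\omega_n^2$.

For the converse bounds, assume by reflection that $b=x_n^+\ge|x_n^-|$, so that $b\ge\ell_n/2$. On $[0,b/2]$ we have $0\le V'\le2n/b$. Divide this interval into $n+1$ equal parts, on each of which $V$ varies by at most $1$. One sine arch on each part gives a test space showing $\lambda_n\le C\omega_n^2$.

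Finally, $V'_+(b/4)\le4n/(3b)$, and $V(x)\ge n|x|/b$ for $x<-b$. Lemma 5 thus applies with $r=b/4$ and $N=5n/6$, and gives $R\in\mathcal P_{n-1}$. The function $\phi=Re^{-V/2}/14$ lies in the span of the $p_k\sqrt\rho$ with $k<n$. Lemma 2 then yields $2\pi a_n\ge\|\phi\|_2^2\ge cb$. ∎

## 3 Conditioning of polynomial chaos derivatives

### 3.1 Bounded inputs

**Theorem 1.** *If the support of $\mu$ is infinite and bounded, then $\kappa_n\to\infty$.*

*Proof.* Suppose that $\kappa_n\le\kappa$ for all $n$, and let $[a,b]$ be the convex hull of the support.

Assume first that $\mu$ is singular. Take compact Lebesgue-null sets carrying more and more of its mass. Choose continuous functions $0\le g\le1$ that vanish on these sets, with $\int_a^b(1-g)\to0$. Approximating $g$ uniformly by polynomials and integrating, we get polynomials $f$ with $f\to x$ uniformly on $[a,b]$ and $\|f'\|\to0$. Then $\hat f_1\to a_1>0$. This contradicts the bound $\|f'\|^2\ge\|p_1'\|^2\hat f_1^2/\kappa$, which follows from (2).

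Otherwise, Lemma 2 with $\phi=\mathbf 1_{[a,b]}$ gives $2\pi a_n\ge(\int\sqrt\rho\,dx)^2>0$ for all $n$. By Lemma 1, $M_n\le Bn$ for some $B$. Translate the Chebyshev polynomial of degree $n$ of $[a,b]$ by $2t$, where $0<t\le b-a$. By (3) and (4),
$$\tfrac12\,\mu([b-t,b])^{1/2}e^{n\sqrt{t/(b-a)}}\le e^{2Bnt}.$$
Letting $n\to\infty$ gives $\sqrt{t/(b-a)}\le2Bt$, which fails for small $t$. ∎

### 3.2 Order of the condition number

**Theorem 2.** *Under Assumption 1, let $B_n=\max_{1\le k\le n}M_k^2/\lambda_k$. Then*
$$cB_n\le\kappa_n\le CB_n,\qquad n\ge1.$$
*More precisely,*
$$c\sum_{k=1}^n\lambda_k\hat f_k^2\le\|f'\|^2\le CB_n\sum_{k=1}^n\lambda_k\hat f_k^2,\qquad f\in\mathcal P_n. \tag{10}$$

The scaling by $\sqrt{\lambda_k}$ that normalizes the Poincaré derivatives is thus optimal for the polynomial derivatives as well, up to an absolute constant. By Proposition 1, the scaling by $k/a_k$ is equally good. The proof follows the multilevel route from Jackson and Bernstein inequalities to norm equivalences [15].

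*Proof.* Lemma 1 and Proposition 1 give $M_m^2\le C\kappa_n\lambda_m$ for $m\le n$, so $\kappa_n\ge cB_n$. The left inequality in (10) is (7). It remains to prove the right inequality.

Let $q\in\mathcal P_m$ be complex, with $m\ge1$. Note that $M_m\ge\sqrt{\lambda_m}\ge c\,\omega_1$. We have
$$|q(0)|^2\le\ell_1^{-1}\int_{I_1}|q|^2dx+2\int_{I_1}|qq'|\,dx.$$
Since $\rho(0)\le e\rho$ on $I_1$, this gives $\rho(0)|q(0)|^2\le CM_m\|q\|^2$.

Let $y_s^-\le0\le y_s^+$ be the endpoints of $\{\rho>s\}$. Integrate $(|q|^2)'$ from $0$ to $x$, or from $0$ to $y_s^\pm$, and use that $\rho$ decreases away from $0$. This gives
$$\sup_x\rho(x)|q(x)|^2+\int_0^{\rho(0)}\big(|q(y_s^-)|^2+|q(y_s^+)|^2\big)ds\le CM_m\|q\|^2. \tag{11}$$
For real $q\in\mathcal P_m$ and $g\in\mathcal P_{m'}$ with $m\le m'$, Fubini's theorem gives
$$\langle q,g'\rangle+\langle q',g\rangle=\int_0^{\rho(0)}\big[qg\big]_{y_s^-}^{y_s^+}ds.$$
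By (11) and the Cauchy–Schwarz inequality, $|\langle q,g'\rangle|\le C\sqrt{M_mM_{m'}}\,\|q\|\|g\|$.

Now split $f\in\mathcal P_n$ into the blocks $f^{(j)}$ of Step 3 above. The Markov constant at the degree of $f^{(j)}$ is at most $C\sqrt{B_n}\,\Omega_j$. For $i\le j$, take $q=(f^{(i)})'$ and $g=f^{(j)}$ to get
$$|\langle(f^{(i)})',(f^{(j)})'\rangle|\le CB_n\,2^{(i-j)/2}\,\Omega_i\|f^{(i)}\|\;\Omega_j\|f^{(j)}\|.$$
Summing over $i$ and $j$ completes the proof. ∎

### 3.3 Characterization of the well-conditioned case

Write $\Delta_tV(x)=V(x+t)-2V(x)+V(x-t)$. In this subsection, constants may depend on $\mu$.

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

1. *The sequence $(p_k'/\|p_k'\|)_{k\ge1}$ is a Riesz basis of $L^2(\mu)$.*
2. *For all $f\in H^1(\mu)$, we have $\|f'\|^2\asymp\sum_{k\ge1}\lambda_k\hat f_k^2$.*
3. *For all $n\ge1$ and $P\in\mathcal P_n$, we have $\|P'\|\le C(n/a_n)\|P\|$.*
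4. *The function $V$ is finite on $\mathbb R$, and there is $A$ such that, for all large $r$,*

$$\max\{V(2r),V(-2r)\}\le A\min\{V(r),V(-r)\}, \tag{D}$$
$$\sup_{|x|\le r}\int_{r/V(r)}^r\frac{\Delta_tV(x)}{t^2}\,dt\le A\,\frac{V(r)}r. \tag{H}$$

Statement 2 says that formula (1) holds for polynomial chaos up to constants. Condition (D) requires the two tails of $V$ to be comparable and to grow at most polynomially. Condition (H) is a Dini condition on $V'$, of the kind used as a hypothesis in [8], but truncated at the distance over which $V$ changes by about one. The theorem shows that this truncated condition is necessary, and that no further regularity is needed.

*Proof.* By Theorem 2 and Proposition 1, statements 1 and 3 are each equivalent to
$$M_n\le B\omega_n\quad\text{for some }B\ge1\text{ and all }n\ge1. \tag{12}$$
Statement 2 implies statement 1. Conversely, (12) and (10) show that the partial sums of any $f\in H^1(\mu)$ converge to $f$ in $H^1(\mu)$, and statement 2 follows. We prove that (12) is equivalent to statement 4. Let $\mathcal K_y(t)=|y|/(\pi(t^2+y^2))$ be the Poisson kernel.

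**Sufficiency.** Let $n$ be large, and put $\ell=\ell_n$, $r=40\ell$ and $h=1/\omega_n$. By (5), $V(\pm r)\ge40n$ and $V(\pm2r)\ge80n$. In particular, $r/V(r)\le h$. One of the values $V(\pm\ell/2)$ is at most $n$, so (D) gives $V\le Cn$ on $[-4r,4r]$. By convexity, $|V'|\le C/h$ on $[-3r,3r]$.

Define $U=V$ on $[-2r,2r]$ and
$$U(x)=V(2r\operatorname{sgn}x)+(2n+2)\log\frac{|x|}{2r}\qquad\text{for }|x|>2r.$$
For $P\in\mathcal P_n$, Lemma 3 gives
$$\rho(0)\int_{|x|>2r}|P|^2e^{-U}dx\le160\,(1600^2e^{-80})^n\|P\|^2\le\|P\|^2.$$
Put $U_y=\mathcal K_y*U$. The inequality $\log|P(x+iy)|\le(\mathcal K_y*\log|P|)(x)$ holds for each linear factor, and hence for $P$. Jensen's inequality therefore gives, for $y\ne0$,
$$\rho(0)\int|P(x+iy)|^2e^{-U_y(x)}dx\le\rho(0)\int|P|^2e^{-U}dx\le2\|P\|^2. \tag{13}$$

For $|x|\le r$ and $0<|y|\le h$, we claim that
$$U_y(x)-V(x)=\int_0^\infty\mathcal K_y(t)\,\Delta_tU(x)\,dt\le C.$$
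For $t\le h$, we have $\Delta_tU(x)\le C$. The range $h\le t\le r$ contributes at most $hAV(r)/r\le C$, by (H). For $t\ge r$, we have $\Delta_tU(x)\le Cn(1+\log(t/r))$, which contributes at most $Chn/r\le C$. The claim follows.

Now let $|x|\le20\ell$. Cauchy's estimate gives
$$|P'(x)|^2\le Ch^{-4}\iint_{|s|,|y|\le h}|P(x+s+iy)|^2ds\,dy.$$
In this integral, $V(x)\ge V(x+s)-C\ge U_y(x+s)-C$. Multiply by $\rho(x)$, integrate over $|x|\le20\ell$, and apply (13). By Lemma 3 for $P'$, we obtain $\|P'\|^2\le Ch^{-2}\|P\|^2$. This proves (12).

**Necessity, Step 1: doubling.** Assume (12) and put $\varepsilon=(24B)^{-2}$. For an integer $K$, let $m=Kn$, $N=4m$ and $\ell=\ell_N$. Let $T$ be the Chebyshev polynomial of degree $m$ of $I_N$. At distance $\sigma\ell>0$ from $I_N$, convexity gives $V\ge N(1+\sigma)\ge2N\sqrt\sigma$. By (4), $T^2\le e^{V/2}$ on $\mathbb R$, and so $\|T\|^2\le2$ by (6).

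Suppose that $x_N^+-x_n^+\le\varepsilon\ell$. The interval $[x_n^+-\varepsilon\ell_n,x_n^+]$ has mass at least $\varepsilon e^{-n}$, by (6). Its translate by $3\varepsilon\ell$ lies at distance at least $\varepsilon\ell$ from $I_N$. Moreover,
$$3\varepsilon\ell M_m\le3\varepsilon\ell B\omega_N=m\sqrt\varepsilon/2.$$
So (3) and (4) give
$$\tfrac12\sqrt\varepsilon\,e^{-n/2}e^{Kn\sqrt\varepsilon}\le\sqrt2\,e^{Kn\sqrt\varepsilon/2}.$$
If $K$ is large in terms of $B$, this is false for every $n\ge1$. Hence $x_{4Kn}^+\ge x_n^++\varepsilon\ell_n$, and the symmetric statement holds on the left. Iterating, we find an integer $K_1$ with
$$[-4\ell_n,4\ell_n]\subset I_{K_1n}\qquad\text{for all }n\ge1. \tag{14}$$
Thus $\ell_n\to\infty$ and $V$ is finite. For $n=\lceil\min\{V(r),V(-r)\}\rceil$ we have $r\le\ell_n$, so (14) gives (D).

**Step 2: superlinear growth.** Let $\theta=\omega_n/(2\pi)$ and $P(x)=\prod_{k=1}^N(1-i\theta x/k)$. The product formula for $\sinh$ gives
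$$|P(x)|^2\le e^{\pi\theta|x|}\le e^{(n+V(x))/2},$$
so $\|P\|^2\le2e^{n/2}$. On the other hand, for real $x$,
$$|P(x+in/\theta)|\ge\prod_{k=1}^N(1+n/k)\ge(N/n)^n.$$
By (3), every $\mu$ satisfying Assumption 1 obeys
$$M_N\ge\frac{\omega_n}{2\pi}\Big(\log\frac Nn-1\Big). \tag{15}$$
Together with (12), this shows that $\omega_{Kn}/\omega_n\to\infty$ as $K\to\infty$, uniformly in $n$.

**Step 3: the Dini condition.** Let $r$ be large, $n=\lceil V(r)\rceil$ and $h=r/V(r)$. By (D) and convexity, $r\le\ell_n\le Cr$, so $h\asymp1/\omega_n$. By (14), $V\le Cn$ on $[-4r,4r]$. Hence the one-sided derivatives of $V$ are bounded in modulus by $C\omega_n$ on $[-2r,2r]$.

Steps 1 and 2 now give an integer $K_2$, independent of $r$, with the following property: for $N=K_2n$, we have $\ell_N\ge2r$, and these derivatives are bounded by $\omega_N$. Apply Lemma 5 on each side of $0$, with $2r$ in place of $r$ and $b=\ell_N$, to obtain polynomials $R_\pm$. Factor
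$$1+R_+^2+R_-^2=|P|^2\quad\text{on }\mathbb R,$$
where $P\in\mathcal P_N$ has all its zeros in the open lower half-plane. Then
$$1\le|P|^2\le Ce^V\text{ on }\mathbb R,\qquad|P|^2\ge ce^V\text{ on }[-2r,2r]. \tag{16}$$

Fix $|x_0|\le r$. Let $L=41\ell_N$, and let $m\in\{N,N+1\}$ be odd. With $T_m$ the standard Chebyshev polynomial, define $q\in\mathcal P_N$ by
$$q(x)=\frac L{m(x-x_0)}\,T_m\Big(\frac{x-x_0}L\Big).$$
For $|x-x_0|\le L$, we have $|q(x)|\le\min\{1,L/(m|x-x_0|)\}$. The integral of $q^2$ over this interval is therefore at most $4L/m\le Ch$. The interval contains $[-20\ell_{2N},20\ell_{2N}]$, so Lemma 3 and (16) give $\|qP\|^2\le C\rho(0)h$.

All zeros of $q$ are real, so $|q(x_0+ih)|\ge|q(x_0)|=1$. Also $M_{2N}\le C/h$, by (12). Applying (11) to $(qP)(\cdot+ih)$ and then (3), we obtain
$$\rho(x_0)|P(x_0+ih)|^2\le CM_{2N}e^{2hM_{2N}}\|qP\|^2\le C\rho(0).$$
Since $P$ has no zero in the closed upper half-plane, Poisson's formula and (16) give
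$$V(x_0)+C\ge\log|P(x_0+ih)|^2=(\mathcal K_h*\log|P|^2)(x_0)\ge\int_{-r}^r\mathcal K_h(t)V(x_0+t)\,dt-C.$$
Moreover, $V(x_0)\int_{|t|>r}\mathcal K_h\le Cnh/r\le C$. Hence
$$\int_0^r\mathcal K_h(t)\,\Delta_tV(x_0)\,dt\le C.$$
The integrand is nonnegative, and $\mathcal K_h(t)\ge h/(2\pi t^2)$ for $t\ge h$. This gives (H). ∎

### 3.4 An exact DGSM formula for polynomial chaos

Under curvature bounds, the constants can be made explicit. Define
$$\bar V(x,y)=\frac{V'(x)-V'(y)}{x-y},\qquad(u\wedge v)(x,y)=\frac{u(x)v(y)-u(y)v(x)}{\sqrt2},$$
and $f_{>k}=\sum_{j>k}\hat f_jp_j$. The kernel $\bar V$ is the one appearing in the ladder relations of Chen and Ismail [16].

**Theorem 4.** *Let $\mu$ have density proportional to $e^{-V}$, where $V\in C^2(\mathbb R)$ and $0<\sigma_-\le V''\le\sigma_+<\infty$. For every polynomial $f$,*
$$\|f'\|^2=\sum_{k\ge0}\iint\bar V\,(f_{>k}\wedge p_k)^2\,d\mu\,d\mu. \tag{17}$$
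*Consequently,*
$$\sigma_-\sum_{k\ge1}k\hat f_k^2\le\|f'\|^2\le\sigma_+\sum_{k\ge1}k\hat f_k^2,$$
*and $\kappa_n\le\sigma_+/\sigma_-$ for all $n$.*

For constant $V''$, this is the formula of Sudret and Mai [2]. The lower bound is related to the Gaussian-rate approximation results for strongly log-concave measures in [17].

*Proof.* By bilinearity, it suffices to show for $1\le j\le l$ that
$$\sum_{k<j}\iint\bar V\,(p_j\wedge p_k)(p_l\wedge p_k)\,d\mu\,d\mu=\langle p_j',p_l'\rangle.$$
Let $K(x,y)=\sum_{k<j}p_k(x)p_k(y)$ and
$$Q(x,y)=\frac{p_j(x)K(y,y)-p_j(y)K(x,y)}{x-y}.$$
This is a polynomial of degree at most $j-1$ in $x$. By the symmetry of $\bar V$, the left side equals
$$\iint\big(V'(x)-V'(y)\big)p_l(x)Q(x,y)\,d\mu(x)\,d\mu(y).$$
The term with $V'(y)$ vanishes by orthogonality in $x$. With $G(x)=\int Q(x,y)\,d\mu(y)$, integration by parts turns the other term into $\int(p_lG)'d\mu=\langle p_l',G\rangle$.

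At a zero $\xi$ of $p_j$, the reproducing property of $K$ gives
$$G(\xi)=\int\frac{p_j(y)}{y-\xi}\,K(\xi,y)\,d\mu(y)=p_j'(\xi).$$
Thus $G$ and $p_j'$ belong to $\mathcal P_{j-1}$ and agree at $j$ points, so they are equal. This proves (17).

Finally, $\sigma_-\le\bar V\le\sigma_+$, and
$$\sum_k\iint(f_{>k}\wedge p_k)^2d\mu\,d\mu=\sum_k\|f_{>k}\|^2=\sum_jj\hat f_j^2.\qquad∎$$

## 4 Applications

### 4.1 Bounded perturbations

**Corollary 1.** *Let $\mu$ satisfy Assumption 1, and let $\tilde\mu=w\mu$ be a probability measure with $1/L\le w\le L$. Then $\kappa_n(\tilde\mu)\asymp\kappa_n(\mu)$, with constants depending only on $L$.*

*Proof.* The quantities $\|f'\|$, $E_k(f)$ and $M_k$ change by bounded factors. So does $a_k$, because it is the ratio of the minimal norms of monic polynomials of degrees $k$ and $k-1$. The lower bound follows from Lemma 1 and Theorem 2.

For the upper bound, keep the sequence $\omega_k$ of $\mu$, set $\omega_0=0$, and sum by parts as in [11]:
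$$\sum_{k\ge1}\omega_k^2\hat f_k^2=\sum_{k\ge1}(\omega_k^2-\omega_{k-1}^2)E_{k-1}(f)^2.$$
All terms are nonnegative, so (10) transfers to $\tilde\mu$. ∎

### 4.2 Examples

Three classical Markov constants give exact growth rates through Theorem 2.

- **Uniform.** Here $\omega_n\asymp n$, and $M_n\asymp n^2$ on $[-1,1]$ by [18]. Hence $\kappa_n\asymp n^2$. By Corollary 1, the same order holds for every density bounded above and below on a bounded interval, with constants depending on these bounds. This covers the standing assumption of [5].
- **Exponential.** Here $\omega_n=1$, and $M_n=1/(2\sin(\pi/(4n+2)))$ by [19]. Hence $\kappa_n\asymp n^2$.
- **Laplace.** Here $\omega_n=1/2$, and $M_n\le C\log(n+1)$ by [20]. With (15), this gives $\kappa_n\asymp\log^2(n+1)$.

For $V=|x|^\gamma$ with $\gamma\ge1$, scaling shows that (H) holds exactly when $\gamma>1$. These are therefore the exponents for which the derivatives form a Riesz basis. The Gumbel distribution fails (D), and the logistic distribution fails (H). Every log-concave distribution truncated on one side fails statement 4 of Theorem 3.

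The order of growth of $V$ does not decide the question. Let $V$ be the piecewise linear interpolant of $x^2$ at the points $0,\pm1,\pm2,\pm4,\dots$. Then $x^2\le V(x)\le9x^2/8$ for $|x|\ge1$, and (D) holds. But at $x=r=2^j$ with $j\ge1$, we have $\Delta_tV(x)=3rt/2$ for $t\le r/2$. The integral in (H) is then at least $\frac32r\log(r^2/2)$, so $\kappa_n\to\infty$.

### 4.3 Several inputs

Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$, with tensor-product orthonormal polynomials $\Psi_{\boldsymbol\alpha}$. Let $\mathcal A$ be a finite downward closed index set with maximal degree $n\ge1$ in direction $i$.

The Gram matrix of the functions $\partial_i\Psi_{\boldsymbol\alpha}$, for $\boldsymbol\alpha\in\mathcal A$ with $\alpha_i\ge1$, is block diagonal. Each block is a leading principal submatrix of the univariate Gram matrix, and one block is the whole of it. The best condition number of the derivative expansion in direction $i$ is therefore exactly $\kappa_n(\mu_i)$, whatever the dimension.

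Likewise, let $f=\sum c_{\boldsymbol\alpha}\Psi_{\boldsymbol\alpha}$ be a polynomial, and let $\mu_i$ satisfy the conditions of Theorem 3. Applying statement 2 with the other indices fixed, the DGSM satisfies
$$\nu_i=\|\partial_if\|^2\asymp\sum_{\alpha_i\ge1}\lambda_{i,\alpha_i}c_{\boldsymbol\alpha}^2,$$
with constants depending only on $\mu_i$. Under the hypothesis of Theorem 4, $\nu_i$ lies between $\sigma_-$ and $\sigma_+$ times $\sum\alpha_ic_{\boldsymbol\alpha}^2$.

## 5 Conclusion

We studied how much of the derivative orthogonality of Poincaré chaos survives in polynomial chaos. For bounded inputs, no rescaling keeps the polynomial derivatives uniformly well conditioned. Under the assumption of [5], the loss is quadratic in the degree. Among log-concave inputs, the derivatives form a Riesz basis exactly when $V$ is finite and satisfies (D) and (H).

These results concern the exact Gram matrix and do not give sample sizes for regression. The absolute constants in Theorem 2 have not been optimized. Beyond bounded perturbations of log-concave distributions, a characterization for unbounded inputs remains open.
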